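# Score Change of Variables without Smoothness or Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robbins expressed the score of $Y=\phi(X)$ through the score of $X$ when $\phi$ is a $C^2$ diffeomorphism. We extend this formula to a class of piecewise smooth maps $\mathbb R^n\to\mathbb R^m$, $m\le n$, that contains all $C^2$ maps and all networks built from analytic layers, ReLU and max. For every $1<r<\infty$, we then determine exactly which of these maps send $L^r$ scores boundedly to $L^r$ scores. Three conditions are necessary and sufficient: a rank bound, a sharp power-law bound on the kinks, and $r<\kappa$, where $\kappa$ is the codimension in which the fibres of $\phi$ collapse. As an application, we classify the ReLU networks that preserve finite Fisher information. A ReLU network with a generic linear skip connection does so whenever it lowers the dimension by at least two, and two is optimal.

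## 1 Introduction

If $X$ has density $p$ and $\phi$ is a diffeomorphism, the density of $Y=\phi(X)$ is
$$q(y)=p(\phi^{-1}(y))\,|\det J_{\phi^{-1}}(y)|.$$
Score matching and diffusion models work with the score $\nabla\log p$ rather than the density. For a $C^2$ diffeomorphism, Robbins [1, Theorem 1] gives the corresponding rule
$$\nabla_y\log q(y)=J_{\phi^{-1}}(y)^\top\nabla_x\log p(x)+\nabla_x\cdot\big(J_{\phi^{-1}}(\phi(x))^\top\big),\qquad x=\phi^{-1}(y),\tag{1}$$
and lists non-differentiable and non-invertible maps as cases left out.

Two extensions are known. For smooth nondegenerate maps that are not invertible, Malliavin's integration by parts gives the score as a conditional expectation [2, 3, 4]. For bi-Lipschitz homeomorphisms whose Jacobian determinant does not jump, Gu et al. [5] bound the Fisher information of the image. Neither result decides what happens when a map has kinks and also lowers the dimension, as a ReLU encoder does.

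This case is different. If $X$ has $n\ge2$ independent Laplace coordinates, its score is bounded. The map $x\mapsto\|x\|_1$ has a gradient of constant length and zero Hessian almost everywhere. Yet $\|X\|_1$ has a Gamma law, whose score lies in $L^r$ only for $r<n$.

The paper makes three contributions:

1. **Score change of variables with kinks.** We extend (1) to maps that need not be differentiable, injective or dimension preserving (Theorem 1).
2. **A necessary and sufficient condition.** Our main theorem characterizes, for each $1<r<\infty$, the maps in this class for which the $r$-th moment of the new score is controlled by that of the old one (Theorem 2).
3. **ReLU networks.** For piecewise affine maps the condition is a finite check on the linear regions and their faces, and the conclusion is global (Corollaries 3 and 4).

## 2 Main Result

Throughout, $\Omega\subset\mathbb R^n$ is open, $\phi:\Omega\to\mathbb R^m$ with $1\le m\le n$, and $d=n-m$. We write $J=J_\phi$ for the Jacobian matrix, $\phi_\#$ for the pushforward, and $\mathcal H^k$ for Hausdorff measure. The *kink set* $W$ consists of the points where $\phi$ is not differentiable, and $\omega$ is the restriction of $\mathcal H^{n-1}$ to $W$.

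### 2.1 Assumptions

**Assumption 1 (Piecewise Smoothness).** The map $\phi$ is continuous. Near each point there are finitely many $C^2$ maps $\phi^1,\dots,\phi^N$, called pieces, such that $\phi(x)\in\{\phi^1(x),\dots,\phi^N(x)\}$.

**Assumption 2 (Finite Oscillation of the Kinks).** Locally there is $N_0$ such that any $n-1$ of the functions $x_1,\dots,x_n,\phi_1,\dots,\phi_m$ jointly take almost every value in $\mathbb R^{n-1}$ at most $N_0$ times on $W$.

Both assumptions hold for every $C^2$ map, since then $W=\emptyset$. Assumption 2 is also automatic when the pieces are real analytic (Appendix A.1). Thus every finite composition of analytic maps, ReLU, max and sorting is covered. No genericity or transversality is assumed.

At $\omega$-almost every kink $x$ there are a unit normal $\nu$ and matrices $A_\pm$, equal on $\nu^\perp$, such that
$$\phi(x+z)=\phi(x)+A_\pm z+o(\|z\|)\quad\text{for }\pm\nu\cdot z\ge0\tag{2}$$
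(Lemma 1). When $J$ and $A_\pm$ have rank $m$, put
$$M=(JJ^\top)^{-1}J,\qquad M_\pm=(A_\pm A_\pm^\top)^{-1}A_\pm,$$
$$b=(M_+-M_-)\nu,\qquad \sigma=\det\big(A_+(I-\nu\nu^\top)A_+^\top\big)^{1/2}.$$
The vector $b$ measures the strength of the kink. The number $\sigma$ vanishes exactly where the fibres of $\phi$ are tangent to the kink.

A map is *piecewise affine* if it is a continuous selection of finitely many affine maps. The fibres of such a map $\psi:\mathbb R^n\to\mathbb R^m$ are finite unions of polyhedra. Its *collapse set* is
$$\mathcal C(\psi)=\{z:\ \psi^{-1}(\psi(z))\text{ has dimension less than }d\text{ near }z\}.$$
A *blow-up* of $\phi$ at $x_*\in\Omega$ is a locally uniform limit of maps
$$\phi_{(j)}(z)=\frac{\phi(x_j+t_jz)-\phi(x_j)}{t_j},\qquad x_j\to x_*,\quad t_j\downarrow0.\tag{3}$$
Blow-ups are piecewise affine (Appendix B.1). The *collapse codimension* of $\phi$ is
$$\kappa(\phi)=\min\{\operatorname{codim}\mathcal C(\psi):\psi\text{ is a blow-up of }\phi\},\qquad\operatorname{codim}\emptyset=\infty.$$

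Finally, for $1<r<\infty$ we use the moments of the score [6],
$$I_r(X)=I_r(p)=\mathbb E\|\nabla\log p(X)\|^r=r^r\int\|\nabla p^{1/r}\|^r.$$
We set $I_r(X)=\infty$ unless $X$ has a density with $p^{1/r}\in W^{1,r}$ on the whole space. Thus $I_2$ is the Fisher information.

### 2.2 Score Change of Variables

The results involve three conditions. In the first two, the constants may depend on a compact subset of $\Omega$.

- **(i) Rank.** For some $c>0$, $\|J^\top e\|\ge c\|e\|$ for all $e\in\mathbb R^m$, almost everywhere.
- **(ii) Kinks.** $\|b\|\le C\sigma^{1-1/r}$, $\omega$-almost everywhere.
- **(iii) Collapse.** $r<\kappa(\phi)$.

**Theorem 1 (Score Change of Variables: $\mathbb R^n\to\mathbb R^m$).** Suppose Assumptions 1 and 2 and condition (i) hold, and that $b=0$ $\omega$-a.e. on $\{\sigma=0\}$. Let $X$ have a density $p\in W^{1,1}$ with compact support in $\Omega$. Then $Y=\phi(X)$ has a density $q\in W^{1,1}(\mathbb R^m)$, and for almost every $y$ with $q(y)>0$,
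$$\nabla\log q(y)=\mathbb E\big[(M\nabla\log p+\nabla\cdot M)(X)\mid Y=y\big]+\frac1{q(y)}\int_{W\cap\phi^{-1}(y)}\frac{p\,b}{\sigma}\,d\mathcal H^{d-1}.\tag{4}$$

**Theorem 2 (Characterization).** Suppose Assumptions 1 and 2 hold, and let $1<r<\infty$. The following are equivalent.

1. For every compact $K\subset\Omega$ there is $C_K$ such that
$$I_r(\phi(X))\le C_K\big(1+I_r(X)\big)\quad\text{for all }X\text{ supported in }K.\tag{5}$$
2. Conditions (i), (ii) and (iii) hold.

In that case the score of $\phi(X)$ is given by (4) for every such $X$ with $I_r(X)<\infty$.

*Remark.*

- The divergence $\nabla\cdot M$ is taken row by row, using the partial derivatives that exist almost everywhere.
- On $W$, the symbol $p$ denotes the trace. We set $b/\sigma=0$ where $\sigma=0$, and the last term of (4) is absent if $d=0$.
- Condition (ii) allows the weight $b/\sigma$ to be unbounded. No positivity or boundedness of $p$ is assumed.

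*Proof outline.* Theorem 1 follows by integration by parts, once the distributional divergence of $M$ is known (Appendix A). The difficulty in Theorem 2 is the division by $q$ in the last term of (4). A degree argument shows that, away from a set of codimension $\kappa$, fibres have the expected volume at all small scales (Appendix B). We then interpolate between a trace inequality on each fibre and one in $\mathbb R^n$. Necessity follows by testing the blow-ups. Both directions are completed in Appendix C.

### 2.3 Special Cases

**Corollary 1 (Smooth Maps).** A $C^2$ map satisfies (5) if and only if it is a submersion. For a $C^2$ diffeomorphism, (4) reduces to (1).

*Proof.* Here $W=\emptyset$ and all blow-ups are linear, so only (i) remains. For a diffeomorphism, $M=J_{\phi^{-1}}(\phi(x))^\top$ and $Y$ determines $X$. The identity is then local, so a cutoff removes the assumption of compact support. ∎

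**Corollary 2 (Equal Dimensions).** Let $m=n$, under Assumptions 1 and 2. For every $1<r<\infty$, (5) holds if and only if $|\det J|$ is locally bounded away from zero and $\det A_+=\det A_-$ at $\omega$-almost every kink.

*Proof.* Here $\kappa=\infty$ and $\sigma=0$, so (ii) says that $b=0$. Moreover $M_\pm\nu=\operatorname{Cof}(A_\pm)\nu/\det A_\pm$, and $\operatorname{Cof}(A)\nu$ depends only on the restriction of $A$ to $\nu^\perp$. ∎

## 3 Applications

### 3.1 ReLU Networks

A ReLU network is piecewise affine. Any piecewise affine map is affine on the chambers of a finite hyperplane arrangement (Appendix B.1). A *facet* is a face of codimension one.

**Corollary 3 (Classification of Piecewise Affine Maps).** Let $\phi:\mathbb R^n\to\mathbb R^m$ be piecewise affine and $1<r<\infty$. The following are equivalent.

1. $I_r(\phi(X))<\infty$ whenever $I_r(X)<\infty$.
2. There is $C$ such that $I_r(\phi(X))\le C(1+I_r(X))$ for every $X$.
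3. The map has rank $m$ on every chamber, $b=0$ on every facet on which it has rank less than $m$, and $r<\operatorname{codim}\mathcal C(\phi)$.

There is no restriction on the support of $X$. For $r=2$, this identifies the networks after which the score matching assumption $\mathbb E\|\nabla\log q(Y)\|^2<\infty$ is always inherited from the input.

### 3.2 Generic Encoders

**Corollary 4 (Dimension Reduction Regularizes the Score).** Let $\phi:\mathbb R^n\to\mathbb R^m$ be piecewise affine with $m<n$. For almost every matrix $A$, the map $x\mapsto\phi(x)+Ax$ has the properties in Corollary 3 for all
$$1<r<n-m+1.$$
For every $m<n$ there is a $\phi$ for which they fail at $r=n-m+1$ for an open set of matrices $A$.

In particular, finite Fisher information is generically preserved when $n\ge m+2$. Both corollaries are proved in Appendix D.

## 4 Examples

### 4.1 Norms, Ranges and Saddles

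The following maps have nonzero gradient on each chamber and are nonconstant on each facet, so only collapse matters.

| $\phi(x)$ | Collapse set | Exponents preserved |
|---|---|---|
| $\lVert x\rVert_1$, $n\ge2$ | the origin | $r<n$ |
| $\max_ix_i-\min_ix_i$, $n\ge3$ | the diagonal | $r<n-1$ |
| $\lvert x_1\rvert-\lvert x_2\rvert$ | empty | all $r$ |

(For the saddle we use the arrangement of the two coordinate axes.) Thus the range of four or more arbitrarily dependent variables has finite Fisher information whenever their joint law does. This is false for three variables.

### 4.2 A Kink Tangent to the Fibres

For integers $1\le\beta<\alpha$, let
$$\phi(x)=x_1^{\alpha+1}+x_2+x_1^\beta\max(x_2,0),\qquad |x_1|<\tfrac12.$$
The slope in $x_2$ is at least $1/2$. Hence (i) holds, and the fibres of every blow-up are graphs, so $\kappa=\infty$. Near the origin, $\sigma\asymp|x_1|^\alpha$ and $|b|\asymp|x_1|^\beta$ on the kink. Therefore (5) holds exactly for $r\le\alpha/(\alpha-\beta)$. Every rational number above $1$ occurs as such a threshold, and here the endpoint is included.

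### 4.3 Collapse Visible Only in a Blow-Up

Let $\phi(x_0,x)=x_0^3+\|x\|_1$ with $x\in\mathbb R^k$ and $k\ge2$. Conditions (i) and (ii) hold, and every fibre is a graph over $\mathbb R^k$. The blow-ups are convex, and those that attain a minimum are translates of $(z_0,z)\mapsto\|z\|_1$. Hence $\kappa=k$, and (5) holds exactly for $r<k$.

## 5 Discussion

### 5.1 Related Work

The starting point is Theorem 1 of Robbins [1]. The conditional expectation in (4), with the matrix $M$, is classical in Malliavin calculus and the theory of differentiable measures [2, 3]. See [4, Theorem 4.5] for its use in diffusion models. That identity presupposes vector fields whose divergence is an integrable function, whereas the divergence of $M$ here has a singular part. Surface terms from the Leibniz rule are also familiar in sensitivity analysis [7]. Theorem 1 combines these two ideas.

The closest quantitative result is due to Gu et al. [5, Proposition B.1 and Remark B.2]. They treat $r=2$ and bi-Lipschitz homeomorphisms between manifolds, and observe that a jump in the volume Jacobian produces infinite Fisher information. This anticipates the injective case of Corollary 2. Corollary 4 shows that the obstruction generically disappears once the dimension drops by two.

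Glazer, Hendel and Sodin [8] study integrability of pushforward densities under analytic maps, and Kosov [9] studies fractional smoothness of images of Gaussian measures. To our knowledge, Theorem 2 for $m<n$, and Corollaries 3 and 4, are new.

Continuous selections are a standard model of piecewise smoothness [10]. Our proofs use Federer's area and coarea formulas and his idea of dimension reduction by blow-up [11]. They also use the trace inequalities of Meyers–Ziemer [12] and Adams [13], Carleson's embedding argument [14], and Hedberg's device of optimizing a scale pointwise [15].

### 5.2 Limitations

- **Class of maps.** We do not treat arbitrary Lipschitz maps. For instance, the Euclidean norm on $\mathbb R^n$, $n\ge2$, violates Assumption 1 at the origin.
- **Boundedness and finiteness.** Theorem 2 characterizes inequality (5). We prove that (5) is equivalent to mere preservation of finiteness only for piecewise affine maps.
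- **Constants.** One step uses compactness, so $C_K$ is not explicit.

### 5.3 Future Directions

- **Effective bounds.** For networks, one would like to bound $C_K$ in terms of the weights.
- **Time reversal.** Formula (4) supplies the score that a non-invertible version of the reverse-time Itô lemma of [1] would need.

## Appendix A Proof of Theorem 1

We work in a small ball $B_0$ about a point $x_*\in\Omega$, on which the pieces and their derivatives are bounded. Constants $c,C>0$ may change from line to line.

### A.1 Structure of the Kinks

Call a piece *active* at $x$ if it equals $\phi$ there. By continuity, pieces active near $x$ are active at $x$. So the pointwise Lipschitz constant of $\phi$ is everywhere bounded by those of the pieces, and $\phi$ is Lipschitz on $B_0$.

Let $\mathcal G$ be the finite set of scalar components of the differences $\phi^i-\phi^k$. For $g\in\mathcal G$, let $S_g$ be the $C^2$ hypersurface $\{g=0,\ \nabla g\ne0\}$. Let $E_0$ be the set where two of these hypersurfaces meet with non-parallel normals. Then $\mathcal H^{n-1}(E_0)=0$.

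**Lemma 1.** Under Assumption 1:

(a) $W\subset\bigcup_gS_g$, and (2) holds on $W\setminus E_0$, with $\nu$ normal to the hypersurfaces through the point.

(b) Outside $W\cup E_0$, $J$ is the Jacobian of an active piece.

(c) On a line that misses $E_0$ and is transversal to every $S_g$, the matrix $J$ is continuous off $W$ and has one-sided limits $A_\pm$ at points of $W$.

*Proof.* If $x\notin\bigcup S_g$, all pieces active at $x$ have the same Jacobian there. So $\phi$ is differentiable at $x$ with that Jacobian.

If $x\in\bigcup S_g\setminus E_0$, the Jacobians at $x$ of two active pieces differ by $a\nu^\top$ for some $a\in\mathbb R^m$, with a common normal $\nu$. When $a\ne0$, the two pieces differ everywhere on the cones
$$\{x+z:\ \pm\nu\cdot z>\varepsilon\|z\|,\ \|z\|<\rho(\varepsilon)\},$$
for $0<\varepsilon<1$ and small $\rho(\varepsilon)$. Each cone is connected. Hence all pieces active somewhere on it have the same Jacobian $A_\pm$ at $x$, which does not depend on $\varepsilon$. Since $\phi$ is Lipschitz, letting $\varepsilon\to0$ gives (2). Moreover, $x\in W$ exactly when $A_+\ne A_-$.

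This proves (a) and (b). Part (c) follows from (b), because a transversal line approaches $x$ inside such cones. ∎

Now suppose the pieces are analytic. On a small cube they are definable in the o-minimal structure $\mathbb R_{\rm an}$ [16]. Split the cube into finitely many connected definable cells, on each of which any two pieces agree everywhere or nowhere. Then $\phi$ equals a single piece on each cell, so $\phi$ and $W$ are definable, with $\dim W\le n-1$. A definable map $W\to\mathbb R^{n-1}$ has finite fibres outside a null set, and its finite fibres have uniformly bounded size [16]. This is Assumption 2.

### A.2 Upper Volume Bounds

Restrict $\omega$ to $B_0$. For $d\ge1$, let $\mu_y$ be $\mathcal H^d$ on $B_0\cap\phi^{-1}(y)$, and let $\omega_y$ be $\mathcal H^{d-1}$ on $B_0\cap W\cap\phi^{-1}(y)$. For $h\ge0$, the coarea formula [11, 3.2.22] gives
$$\int_{B_0}h\det(JJ^\top)^{1/2}dx=\iint h\,d\mu_y\,dy,\qquad\int h\sigma\,d\omega=\iint h\,d\omega_y\,dy.\tag{6}$$
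In particular, for almost every $y$ the measure $\omega_y$ gives no mass to $\{\sigma=0\}$ or to a given $\omega$-null set.

**Lemma 2.** Suppose Assumptions 1 and 2 and condition (i) hold, and $B_0$ is small. For every ball $B$ of radius $t$,
$$\omega(B)\le Ct^{n-1}.\tag{7}$$
If $d\ge1$, then also
$$\omega_y(B)\le Ct^{d-1}\quad\text{for all }y\text{ outside a fixed null set},\tag{8}$$
$$\omega\big(B\cap\phi^{-1}(B(y,\rho))\big)\le Ct^d\rho^{m-1}\quad\text{for all }y,\rho,\tag{9}$$
$$\mu_y(B)\le Ct^d\quad\text{for all }y.\tag{10}$$

*Proof.* Let $\alpha$ be the exterior product of the tangential differentials on $W$ of $k\le n-1$ components of $\phi$. Write $\phi'$ for the map formed by these components. On an $(n-1)$-dimensional tangent space,
$$\|\alpha\|\le C\sum_{|I|=n-1-k}\|\alpha\wedge dx_I\|.$$
Apply the area formula and Assumption 2 to each map $(\phi',x_I)$. For Borel $E\subset\mathbb R^k$ this gives
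$$\int_{B\cap\phi'^{-1}(E)}\|\alpha\|\,d\omega\le Ct^{n-1-k}|E|.$$

The case $k=0$ is (7). For $k=m$ we have $\|\alpha\|=\sigma$, so (6) gives $\int_E\omega_y(B)\,dy\le Ct^{d-1}|E|$. Applying this to rational balls proves (8).

By (i) and Lemma 1(c), all $m$ singular values of $A_+$ are at least $c$ at almost every kink. Its restriction to $\nu^\perp$ therefore has $m-1$ singular values at least $c$. So the sum of $\|\alpha\|$ over all choices with $k=m-1$ is bounded below, which proves (9).

For (10), take $B_0$ so small that the Jacobian of each piece varies by less than $c/4$, with $c$ from (i). By Lemma 1(b), almost every point has an active piece whose Jacobian $A$ at $x_*$ has singular values at least $3c/4$. By continuity, every point has one. Two points in a fibre of such a piece satisfy $\|A(x-x')\|\le(c/4)\|x-x'\|$. So that fibre is a Lipschitz graph over a subset of $\ker A$. Summing over the pieces gives (10). ∎

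By the Meyers–Ziemer theorem [12], (7) implies
$$\int|u|\,d\omega\le C\int\|\nabla u\|\,dx\tag{11}$$
for compactly supported Lipschitz $u$. By density, this defines the trace on $W$ of a $W^{1,1}$ function.

### A.3 The Formula

Fix a coordinate direction $e_l$. Almost every line in this direction misses $E_0$, is transversal to every $S_g$ by the area formula, and meets $W$ at most $N_0$ times. Between these points, Lemma 1 shows that $J$ is a continuous selection of the Lipschitz matrices $J_{\phi^i}$. It is therefore Lipschitz with a uniform constant, and by (i) so is $M$.

At a kink, $M$ jumps by $\operatorname{sign}(\nu_l)(M_+-M_-)$. The projection of $W$ along $e_l$ has Jacobian $|\nu_l|$. Integrating over the lines, the distributional derivative of $M$ in direction $e_l$ is
$$\partial_lM\,dx+(M_+-M_-)\nu_l\,\omega,$$
with $\partial_lM$ bounded. Hence the distributional divergence of $M$ on $\Omega$ is $(\nabla\cdot M)\,dx+b\,\omega$.

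By (6) and (i), $Y$ has a density $q$. For $\zeta\in C_c^\infty(\mathbb R^m)$ we have $(\nabla\zeta)\circ\phi=M\nabla(\zeta\circ\phi)$ almost everywhere. Thus
$$\int q\nabla\zeta\,dy=-\int(\zeta\circ\phi)(M\nabla p+p\nabla\cdot M)\,dx-\int(\zeta\circ\phi)\,pb\,d\omega,$$
first for smooth $p$ and then, by (11), for $p\in W^{1,1}$. So under (i) alone, the distributional gradient of $q$ is
$$Dq=\phi_\#\big[(M\nabla p+p\nabla\cdot M)\,dx\big]+\phi_\#[pb\,\omega].\tag{12}$$
The first measure has a density $v$, equal to $q$ times the conditional expectation in (4). If $b=0$ on $\{\sigma=0\}$, the second measure vanishes when $d=0$. When $d\ge1$, by (6) it has density
$$w(y)=\int\frac{pb}{\sigma}\,d\omega_y,$$
where the local measures $\omega_y$ are patched by a partition of unity. This proves Theorem 1. ∎

## Appendix B Blow-Ups and the Volume of Fibres

### B.1 Piecewise Affine Maps

Let $\psi$ be a continuous selection of affine maps $\ell_i$. The zero sets of the nonconstant components of the differences $\ell_i-\ell_k$ form a hyperplane arrangement. Distinct $\ell_i$ differ everywhere on each chamber, so $\psi$ is affine there. We take faces to be relatively open.

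Let $F$ be a face with direction space $T$ and codimension $k$, and let $z\in F$. On any ball about $z$ that meets only hyperplanes through $z$,
$$\psi(z+u+v)=\psi(z)+Lu+\psi_0(v),\qquad u\in T,\ v\in T^\perp.\tag{13}$$
Here $L$ is linear, $\psi_0$ is piecewise linear and positively homogeneous, and both depend only on $F$.

Let $\pi$ be the orthogonal projection onto $(\operatorname{im}L)^\perp$, let $l$ be the dimension of that space, and put $\theta=\pi\psi_0$. The fibre through $z$ is locally $\{\theta(v)=0,\ Lu=-\psi_0(v)\}$, and $\dim\ker L=d-k+l$. Therefore
$$z\in\mathcal C(\psi)\iff\dim\theta^{-1}(0)<k-l.\tag{14}$$
In particular, $\mathcal C(\psi)$ is a union of faces. Statements (13) and (14) hold for any arrangement on whose chambers $\psi$ is affine.

Now consider a sequence (3). By the Arzelà–Ascoli theorem, a subsequence converges to some $\psi$. Pass to a further subsequence along which $(\phi^i(x_j)-\phi(x_j))/t_j$ converges for $i$ in a set $\mathcal I$ and tends to infinity in norm otherwise. For $i\in\mathcal I$, the rescaled pieces converge locally in $C^1$ to affine maps $\ell_i$ with linear parts $J_{\phi^i}(x_*)$. The other pieces are eventually inactive on bounded sets. Hence $\psi$ is a continuous selection of the $\ell_i$, $i\in\mathcal I$.

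On a closed ball inside a chamber, $\phi_{(j)}$ eventually uses only pieces that converge to $\psi$. So if (i) holds, the linear parts of $\psi$ on the chambers obey the same lower bound.

### B.2 Fibres That Do Not Collapse Are Stable

**Lemma 3.** Suppose Assumptions 1 and 2 and conditions (i) and (ii) hold, and $d\ge1$. If $\phi_{(j)}\to\psi$ and $0\notin\mathcal C(\psi)$, then
$$\liminf_j\mathcal H^d\big(\phi_{(j)}^{-1}(0)\cap B(0,1)\big)>0.$$

*Proof. Step 1: $\psi_\#\chi\in W^{1,1}$ for every nonnegative $\chi\in C_c^\infty(\mathbb R^n)$.* Conditions (i) and (ii) and the bounds (7)–(10) are invariant under rescaling, while $\nabla\cdot M$ is multiplied by $t_j$. Write the gradient of $(\phi_{(j)})_\#\chi$ as $v_j+w_j$, as in A.3. By (6) and (10), the $v_j$ are uniformly bounded, with supports in a fixed ball. Using the rescaled measures, (ii), Hölder's inequality and (8) give
$$\|w_j(y)\|^r\le C\Big(\int\chi\sigma^{-1/r}d\omega_y\Big)^r\le C\int\chi\sigma^{-1}d\omega_y.$$
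By (6) and (7), the integral of this over $y$ is bounded uniformly in $j$. Since $r>1$, the compactly supported weak limit $\psi_\#\chi$ has its gradient in $L^r$.

*Step 2: a transversal slice.* The linear part $L$ of $\psi$ on any face is a restriction of a matrix of rank $m$, so $\dim\ker L\le d$. Since $0\notin\mathcal C(\psi)$, there is $z\in B(0,1)$ with $\psi(z)=0$ whose face has $\dim\ker L=d$.

Then $V=\ker L$ is the kernel of the linear part on every chamber adjacent to $z$. So near $z$,
$$\psi(z+u+v)=\Psi(v),\qquad u\in V,\ v\in V^\perp\cong\mathbb R^m,$$
where $\Psi$ is positively homogeneous with invertible linear pieces. In particular, $\Psi(v)\ne0$ for $v\ne0$.

*Step 3: nonzero degree.* Suppose the pieces of $\Psi$ on two chambers with a common facet had determinants of opposite signs. Near a point $z'$ of that facet, $\psi$ would fold both sides into one half-space. Take $\chi$ supported near $z'$ and equal to $1$ in a smaller neighbourhood. Then $\psi_\#\chi$ vanishes outside the half-space, and is bounded below inside it near $\psi(z')$. This contradicts Step 1.

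Any two chambers at $z$ are joined through such facets, so all the determinants have the same sign. Evaluating at a generic small value in the image shows that $\Psi$ has nonzero Brouwer degree over $0$ on a small ball $\|v\|<\varepsilon$.

By uniform convergence, the same holds for $v\mapsto\phi_{(j)}(z+u+v)$, for all large $j$ and all $u\in V$ with $\|u\|<\varepsilon$. Each of these maps has a zero. So the orthogonal projection of $\phi_{(j)}^{-1}(0)\cap B(0,1)$ onto $V$ contains a ball of radius $\varepsilon$. ∎

### B.3 The Lower Volume Bound

Let $\kappa=\kappa(\phi)$. Consider the tuples $g_1,\dots,g_\kappa\in\mathcal G$ that vanish at $x_*$ and have independent gradients there. Let $\Sigma$ be the union of their common zero sets in $B_0$, with $\Sigma=\emptyset$ if there is no such tuple. After shrinking $B_0$, this is a finite union of $C^2$ submanifolds of codimension $\kappa$.

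**Lemma 4.** Under the hypotheses on $\phi$ in Lemma 3, there is $c\in(0,1)$ with $B(x_*,2c)\subset B_0$ such that
$$\mu_{\phi(x)}(B(x,t))\ge ct^d$$
whenever $\|x-x_*\|<c$ and $0<t\le\delta(x):=c\min\{1,\operatorname{dist}(x,\Sigma)\}$.

*Proof.* Otherwise there are $x_j\to x_*$ and $t_j\to0$ such that
$$\operatorname{dist}(x_j,\Sigma)/t_j\to\infty,\qquad t_j^{-d}\mu_{\phi(x_j)}(B(x_j,t_j))\to0.$$
Extract a blow-up $\psi$ and an index set $\mathcal I$ as in B.1. By Lemma 3, $0\in\mathcal C(\psi)$.

Let $V_0$ be the common kernel of the matrices $J_{\phi^i}(x_*)-J_{\phi^k}(x_*)$, $i,k\in\mathcal I$. Every hyperplane of the arrangement is parallel to $V_0$. So the face containing $0$ contains $V_0$, whence $V_0\subset\mathcal C(\psi)$ and $\operatorname{codim}V_0\ge\kappa$.

We can therefore choose components $g_1,\dots,g_\kappa$ of differences $\phi^i-\phi^k$, with $i,k\in\mathcal I$, whose gradients at $x_*$ are independent. By the definition of $\mathcal I$, each is $O(t_j)$ at $x_j$, and so vanishes at $x_*$. The implicit function theorem gives $\operatorname{dist}(x_j,\Sigma)=O(t_j)$, a contradiction. ∎

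## Appendix C Proof of Theorem 2

Write $r'=r/(r-1)$, and extend $I_r(p)=\int\|\nabla p\|^rp^{1-r}$ to unnormalized densities. It is countably subadditive by Hölder's inequality. It is also lower semicontinuous under weak convergence of measures with supports in a fixed compact set, by Rellich's theorem applied to $p^{1/r}$.

### C.1 Two Classical Inequalities

We include short proofs of the forms of [14] and [13] that we need.

**Lemma 5 (Carleson Embedding).** Let $k>0$. Let $\mu$ be a measure on $\mathbb R^n$ and $\Lambda$ a measure on $\mathbb R^n\times(0,t_0]$. Suppose $\mu(B(x,R))\le CR^k$ and $\Lambda(B(x,R)\times(0,R])\le CR^k$ for all $x$ and $R$. Then for $s>1$ and $h\ge0$,
$$\int\Big(t^{-k}\int_{B(x,t)}h\,d\mu\Big)^sd\Lambda(x,t)\le C\int h^sd\mu.$$

*Proof.* The operator in parentheses is bounded on $L^\infty$. Consider the set of $(x,t)$ where it exceeds $\tau$. Vitali's lemma selects points $(x_i,t_i)$ of this set with disjoint balls $B(x_i,t_i)$, such that the boxes $B(x_i,5t_i)\times(0,5t_i]$ cover it. Its measure is thus at most $C\sum t_i^k\le C\tau^{-1}\int h\,d\mu$. Apply Marcinkiewicz interpolation. ∎

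**Lemma 6 (Trace Inequality).** Let $n\ge2$ and $r>1$. There are $1<a<r<s$ with the following property. If $B$ is a ball of radius $t$ and $\lambda$ is a measure on $B$ with $\lambda(B(z,\rho))\le C\rho^{n-1}$ for all $z,\rho$, then
$$\Big(t^{1-n}\int|f-f_B|^sd\lambda\Big)^{1/s}\le Ct\Big(t^{-n}\int_B\|\nabla f\|^a\Big)^{1/a}$$
for smooth $f$, where $f_B$ is the Lebesgue mean of $f$ on $B$.

*Proof.* By scaling, take $t=1$. Put $h=\|\nabla f\|$ and $k_z(u)=\|z-u\|^{1-n}$. The standard potential estimate gives $|f(z)-f_B|\le C\int_Bhk_z$. Choose $\gamma<1/r$ close to $1/r$, and then $a,s$ close to $r$, so that $\gamma s<1$ and $(1-\gamma)a'<n/(n-1)$. Hölder's inequality gives
$$\int_Bhk_z\le\Big(\int_Bh^ak_z^{\gamma s}\Big)^{1/s}\Big(\int_Bh^a\Big)^{1/a-1/s}\Big(\int_Bk_z^{(1-\gamma)a'}\Big)^{1/a'}.$$
The last factor is bounded. Also $\int k_z(u)^{\gamma s}d\lambda(z)\le C$, because $\gamma s<1$. Raise to the power $s$ and integrate in $z$. ∎

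### C.2 Sufficiency

Assume (i)–(iii). It is enough to prove
$$I_r(\phi_\#f^r)\le C\,\mathcal E(f),\qquad\mathcal E(f)=\int\big(f^r+\|\nabla f\|^r\big),$$
for smooth $f\ge0$ supported in a small ball $B(x_*,c)$. Indeed, a partition of unity $\sum\eta_i^r=1$ and subadditivity then handle any compact support. Mollification of $p^{1/r}$ and lower semicontinuity handle general $p$.

Let $p=f^r$, and write $\nabla q=v+w$ as in A.3. The conditional Jensen inequality gives $\int\|v\|^rq^{1-r}\le C\mathcal E(f)$. This finishes the case $d=0$. For $d\ge1$ it remains to prove
$$\int\|w\|^rq^{1-r}dy\le C\mathcal E(f).\tag{15}$$

Take $c$, $\Sigma$ and $\delta$ from Lemma 4. Since $\kappa>r>1$, we have $\omega(\Sigma)=0$. Below, all integrals against $\omega$ and $\omega_y$ are over $W_1=W\cap B(x_*,c)\setminus\Sigma$.

For $x\in W_1$ and $t\le\delta(x)$, let $\mu_{x,t}$ be the restriction of $\mu_{\phi(x)}$ to $B(x,t)$, normalized to have mass one. Let $f_t(x)=\int f\,d\mu_{x,t}$. With $t$ running over powers of $2$, define
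$$H(x)=\sum_{t\le\delta(x)}t\,f_t(x)^r,\qquad G(x)^r=\frac{f(x)^r}{\delta(x)^{r-1}}+\sum_{t\le\delta(x)}\frac{|f(x)-f_t(x)|^r}{t^{r-1}}.$$
Both are finite, because $f$ is bounded and Lipschitz.

**Step 1: a pointwise interpolation.** We claim that
$$f^r\le C\,G\,H^{1/r'}\quad\text{on }W_1.\tag{16}$$
Every dyadic $t\le\delta$ satisfies $f\le t^{-1/r}H^{1/r}+t^{1/r'}G$. If $f>0$, choose the largest dyadic $t$ with $t^{1/r'}G\le f/2$. Then $t\le\delta$, because $G\ge f\delta^{-1/r'}$. It follows that $tf^r\le2^rH$ and $2t>(f/2G)^{r'}$. Thus $f^{r+r'}\le CHG^{r'}$, which is (16) because $r+r'=rr'$.

**Step 2: the estimate on each fibre.** Lemma 4 gives $f_t(x)\le Ct^{-d}\int_{B(x,t)}f\,d\mu_y$ when $\phi(x)=y$. Apply Lemma 5 with $k=d$, $\mu=\mu_y$, and the measure $\Lambda$ that places $t\,\omega_y$ at each dyadic height $t\le1$. Its hypotheses follow from (8) and (10). Together with (6), this gives
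$$\int H\,d\omega_y\le C\int f^rd\mu_y\le Cq(y)\quad\text{for almost every }y.\tag{17}$$

**Step 3: the estimate in $\mathbb R^n$.** We claim that
$$\int G^rd\omega\le C\mathcal E(f).\tag{18}$$

For $r<\kappa$, Hardy's inequality on $\mathbb R^\kappa$ states that $\int|u|^r\|z\|^{-r}\le C\int\|\nabla u\|^r$ for compactly supported $u$. Flattening each submanifold in $\Sigma$ therefore gives $\int f^r\delta^{-r}\le C\mathcal E(f)$. Apply (11) to $f^r(\delta+\varepsilon)^{1-r}$ and let $\varepsilon\to0$. This bounds the first term of $G^r$:
$$\int f^r\delta^{1-r}d\omega\le C\int\big(f^{r-1}\delta^{1-r}\|\nabla f\|+f^r\delta^{-r}\big)\le C\mathcal E(f).$$

For the sum in $G^r$, let $Q$ be a dyadic cube of side $t=t_Q\le1$. Let $B_Q$ be the concentric ball of radius $(1+\sqrt n)t$, and put
$$E_Q=\{x\in W_1\cap Q:\delta(x)\ge t\},\qquad\lambda=\omega|_{E_Q}+\int_{E_Q}\mu_{x,t}\,d\omega(x).$$
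The measure $\lambda$ is carried by $B_Q$ and has mass at most $2\omega(Q)$. If $\mu_{x,t}$ charges a given ball $B(z,\rho)$, then $\phi(x)$ lies in $\phi(B(z,\rho)\cap B_0)$, a set of diameter at most $C\rho$. Hence (7), (9), (10) and Lemma 4 give
$$\lambda(B(z,\rho))\le C\rho^{n-1}+C\frac{\rho^d}{t^d}\,t^d\rho^{m-1}\le C\rho^{n-1}.$$

Take $a$ and $s$ from Lemma 6, and set $\gamma=1-r/s\in(0,1)$ and $\eta_Q=\omega(Q)/t^{n-1}$. Jensen's inequality, Hölder's inequality and Lemma 6 give
$$t^{1-r}\int_{E_Q}|f-f_t|^rd\omega\le Ct^{1-r}\int|f-f_{B_Q}|^rd\lambda\le Ct^n\eta_Q^\gamma\Big(t^{-n}\int_{B_Q}\|\nabla f\|^a\Big)^{r/a}.\tag{19}$$

For the cubes of one side $t\le R$ with centres in a ball of radius $R$, Hölder's inequality and (7) give
$$\sum t^n\eta_Q^\gamma\le\Big(\sum t^n\Big)^{1-\gamma}\Big(\sum t\,\omega(Q)\Big)^\gamma\le CR^n(t/R)^\gamma.$$
Summing over dyadic $t\le R$ gives at most $CR^n$. So the measure $\Lambda$ that places mass $t_Q^n\eta_Q^\gamma$ at the centre and radius of each $B_Q$ satisfies the hypothesis of Lemma 5 with $k=n$.

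Apply that lemma with Lebesgue measure, $h=\|\nabla f\|^a$ and exponent $r/a>1$. It bounds the sum of (19) over all $Q$ by $C\int\|\nabla f\|^r$. This proves (18).

**Step 4: conclusion.** By (ii), (16), Hölder's inequality and (17), for almost every $y$,
$$\|w(y)\|\le C\int f^r\sigma^{-1/r}d\omega_y\le C\Big(\int\frac{G^r}{\sigma}\,d\omega_y\Big)^{1/r}q(y)^{1/r'}.$$
By (6) and (18), it follows that $\int\|w\|^rq^{1-r}\le C\int G^rd\omega\le C\mathcal E(f)$. This is (15). ∎

### C.3 Necessity

Assume (5). Apply it to $X=x_j+t_jZ$, rescale, and use lower semicontinuity. Every blow-up $\psi$ then satisfies
$$I_r(\psi(Z))\le C\,I_r(Z)\quad\text{for all compactly supported }Z,\tag{20}$$
with $C$ uniform as $x_*$ ranges over a compact set. For (i) and (ii), fix $Z$ in the unit ball with a radial density $\chi$ such that $\chi^{1/r}$ is smooth.

**Condition (i).** At a point of differentiability, $z\mapsto Jz$ is a blow-up. By (20), $JZ$ has a score $S$ with $\mathbb E\|S\|\le C$. For a unit vector $e$, integration by parts gives
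$$1=-\mathbb E[(e\cdot JZ)(e\cdot S)]\le C\|J^\top e\|.$$

**Condition (ii).** At a point where (2) holds, the two-piece map $\psi(z)=A_\pm z$ is a blow-up. By (i) and B.1, the singular values of $A_\pm$ are bounded above and below. So $q=\psi_\#\chi$ is bounded, and (20) gives
$$\|\nabla q\|_{L^r}\le\|q\|_\infty^{1/r'}I_r(q)^{1/r}\le C.$$
The first term in (12) has a bounded density with bounded support. Hence $b\,\psi_\#(\chi\mathcal H^{n-1}|_{\nu^\perp})$ has a density of $L^r$ norm at most $C$.

This measure has total variation $c\|b\|$. It is carried by the image under $A_+$ of the unit ball of $\nu^\perp$, an ellipsoid of $m$-dimensional volume $C\sigma$. Hölder's inequality gives $\|b\|\le C\sigma^{1/r'}$.

**Condition (iii).** This follows from (20) and the next lemma.

**Lemma 7.** If $\psi$ is piecewise affine and $\operatorname{codim}\mathcal C(\psi)\le r$, there is a compactly supported $Z$ with $I_r(Z)<\infty$ and $I_r(\psi(Z))=\infty$.

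*Proof.* Let $F\subset\mathcal C(\psi)$ be a face of least codimension $k$, and use (13) at a point $z\in F$. By (14), $l<k$.

We first show that $\theta^{-1}(0)=\{0\}$. If $\theta(v)=0$ with $v\ne0$, choose $u\in T$ with $Lu=-\psi_0(v)$. For small $\varepsilon>0$, the point $z+\varepsilon(u+v)$ lies on the fibre through $z$, in the neighbourhood where that fibre has dimension less than $d$. It is thus a collapse point, and it lies in a face of larger dimension than $F$. This contradicts the choice of $F$. Consequently $l\ge1$ and $\|\theta(v)\|\asymp\|v\|$.

Take $Z=z+Z_1+Z_2$, with independent $Z_1\in T$ and $Z_2\in T^\perp$ of small support. Choose their densities to be $r$-th powers of smooth functions that are positive and constant near $0$. Put
$$\Theta=\pi(\psi(Z)-\psi(z))=\theta(Z_2).$$
By homogeneity, $\mathbb P(\|\Theta\|\le t)=c_0t^k$ for small $t$, with $c_0>0$.

Suppose $\psi(Z)$ had a score $S\in L^r$. Take a nonzero $\eta\ge0$ in $C_c^\infty(0,1)$, and define $\xi(y)=\eta(\|y\|/t)\,y/t$ on the $l$-dimensional range of $\pi$. Then
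$$-\mathbb E[\xi(\Theta)\cdot S]=\mathbb E[\nabla\cdot\xi(\Theta)]=c_0kt^{k-1}\int_0^1(l\eta+\rho\eta')\rho^{k-1}d\rho=c_0k(l-k)\,t^{k-1}\int_0^1\eta\rho^{k-1}d\rho.$$
The coefficient of $t^{k-1}$ is nonzero. By Hölder's inequality, the left side is at most
$$C\big(\mathbb E[\|S\|^r1_{\|\Theta\|\le t}]\big)^{1/r}t^{k/r'}$$
in absolute value. Hence $\mathbb E[\|S\|^r1_{\|\Theta\|\le t}]\ge ct^{k-r}\ge c$ for small $t$. But this expectation tends to $0$ as $t\to0$ by dominated convergence, a contradiction. ∎

This completes the proof of Theorem 2.

## Appendix D Proofs for Piecewise Affine Maps

### D.1 Proof of Corollary 3

Clearly 2 implies 1. Assume 1. If $\phi$ had rank less than $m$ on a chamber, a density supported there would have an image with no density. If $b\ne0$ on a facet of rank less than $m$, take a smooth bump supported near a point of that facet. The last term of (12) is then a nonzero measure carried by a hyperplane, so $q\notin W^{1,1}$. Finally, Lemma 7 gives $r<\operatorname{codim}\mathcal C(\phi)$. Thus 1 implies 3.

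Now assume 3. For each face $F$, let $\phi_F$ be the homogeneous map $u+v\mapsto Lu+\psi_0(v)$ given by (13) for $\phi$. There are finitely many such maps, and each is a blow-up.

Let $x_j\in\mathbb R^n$ be any sequence, bounded or not, and let $t_j\to0$. Along a subsequence, each hyperplane of the arrangement has distance from $x_j$ either $O(t_j)$ or much larger than $t_j$. Write those of the first kind as a linear system $Px=a$. Since $Px_j-a=O(t_j)$ and the range of $P$ is closed, there are solutions $z_j$ with $\|z_j-x_j\|=O(t_j)$.

Along a further subsequence, all $z_j$ lie in one face $F$. Then (13) gives
$$\phi(z_j+\cdot)=\phi(z_j)+\phi_F\quad\text{on }B(0,R_j),\qquad R_j/t_j\to\infty.$$
This has two consequences.

First, every blow-up is a translate of some $\phi_F$. The set $\mathcal C(\phi_F)$ is a cone that agrees near $0$ with a translate of $\mathcal C(\phi)$. Hence $\kappa(\phi)=\operatorname{codim}\mathcal C(\phi)$. Conditions (i) and (ii) hold because $J$, $b$ and $\sigma$ take finitely many values. By Theorem 2, $\phi$ satisfies (5), so each $\phi_F$ satisfies (20).

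Second, there is $\varepsilon>0$ such that on every ball of radius $\varepsilon$, the map $\phi$ agrees with some $\phi_F$ up to translations of the source and target. Otherwise, a sequence of exceptional balls $B(x_j,1/j)$ would contradict the display above.

Choose a periodic partition of unity $\sum\eta_i^r=1$ subordinate to balls of radius $\varepsilon$. Then
$$I_r(\phi_\#p)\le\sum_iI_r\big(\phi_\#(\eta_i^rp)\big)\le C\sum_iI_r(\eta_i^rp)\le C(1+I_r(p)).$$
This proves 2. ∎

### D.2 Proof of Corollary 4

Adding $Ax$ does not change the arrangement. For $A$ outside a proper algebraic set, $\phi+Ax$ has rank $\min(m,\dim F)$ on every face $F$. Since $m<n$, it has rank $m$ on all chambers and facets. A face of rank $m$ has $l=0$, so by (14) it is not in the collapse set. Hence the collapse set has dimension at most $m-1$, and Corollary 3 applies for $r<n-m+1$.

For sharpness, take $\phi(x',x'')=(x',\|x''\|_1)$ with $x'\in\mathbb R^{m-1}$ and $x''\in\mathbb R^{d+1}$. For all small $A$, the face $\{x''=0\}$ has $k=d+1$ and $l=1$. The map $\theta$ is close to $\|\cdot\|_1$ on the unit sphere, so $\theta^{-1}(0)=\{0\}$. By (14), this face lies in the collapse set. Corollary 3 then shows that the properties fail at $r=d+1=n-m+1$. ∎
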